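# Optimal Uniform Guarantees for Distributionally Robust QCQPs with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Brock et al. proposed a quantile-based distributionally robust formulation of quadratically constrained quadratic programs (QCQPs) with $m$ stochastic constraints. Their guarantee is asymptotic and covers one weighted combination of the constraints, chosen before sampling. For every probability level of at least $1/2$, we prove a finite-sample guarantee with the same relative-entropy exponent that covers all weights and all feasible solutions simultaneously. As a consequence, $O(\varepsilon\eta^{-2}(m+\log(1/\delta)))$ samples give, with confidence $1-\delta$, a solution whose risk is at most $\varepsilon+\eta$ for every weight and whose cost is at most the true optimum at risk $\varepsilon$. This removes the logarithmic factor from the bounds of Vapnik–Chervonenkis (VC) theory, including their localized versions. A lower bound shows that no method can improve this sample size by more than a constant factor. The main tool is a new bound on the number of subsets of a sample that a feasible solution can violate.**

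## I. Introduction

Power flow and many other decision problems lead to QCQPs with a random right-hand side:

$$\min_{x\in\mathbb R^n}x^TM_0x,\quad\text{s.t. }x^TM_ix\ge\xi_i,\quad\forall i\in[m].\tag{1}$$

The distribution $\mathbb P^0$ of $\xi\in\mathbb R^m$ is accessible only through independent samples $\xi^1,\dots,\xi^S$. The semi-definite relaxation replaces $xx^T$ by a matrix $X\succeq0$. Write $y(X):=(\langle M_i,X\rangle)_{i\in[m]}$, and call $\omega\ge0$ a *weight vector* if its entries sum to one. Brock et al. [1] seek a cheap solution in

$$\mathcal X_\beta:=\{X\succeq0\mid \mathbb P^0[\omega^T\xi\le\omega^Ty(X)]\ge\beta\text{ for all weight vectors }\omega\}.$$

Their distributionally robust formulation fixes $k\in[S]$ and minimizes $\langle M_0,X\rangle$ over

$$\hat{\mathcal X}_k:=\{X\succeq0\mid\gamma_{(k)}(\nu)\le\nu^Ty(X),\ \forall\nu\ge0\},$$

where $\gamma_{(k)}(\nu)$ is the $k$-th smallest of the numbers $\nu^T\xi^j$. For $\alpha\le k/S$, the largest ambiguity radius that they associate with $k$ is

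$$r:=\frac kS\log\frac{k}{\alpha S}+\frac{S-k}S\log\frac{S-k}{(1-\alpha)S},\tag{2}$$

where $0\log0:=0$. Their main result [1, Theorem 4] states that $X\in\hat{\mathcal X}_k$ satisfies

$$\mathbb P[\omega^T\xi\le\omega^Ty(X)]\ge\alpha-\exp[-rS+o(S)]\tag{3}$$

for each fixed $\omega$. The exceptional set of samples depends on $\omega$, and the $o(S)$ term is unspecified. Hence (3) does not certify membership in $\mathcal X_\alpha$ at any sample size. They also conjecture that their solution is cheapest in the target set.

In this work, we prove for every $\mathbb P^0$ and every $\alpha\in[1/2,1)$ with $\alpha\le k/S$ that

$$\mathbb P[\hat{\mathcal X}_k\not\subset\mathcal X_\alpha]\le(2+rS/m)^{Cm}e^{-rS}.\tag{4}$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. We also prove a reverse inclusion. Together, the two results give $\mathcal X_{1-\varepsilon}\subset\hat{\mathcal X}_k\subset\mathcal X_{1-\varepsilon-\eta}$ with confidence $1-\delta$, for a suitable $k$, once

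$$S\ge C\,\frac{\varepsilon\,(m+\log(1/\delta))}{\eta^2}.\tag{5}$$

This establishes the conjectured optimality up to the slack $\eta$. We further show that every data-driven method needs a sample size of this order.

The closest earlier bounds come from empirical process theory. The two feasible sets are preimages of the true and empirical cone quantiles of Hamel and Kostner [2], so they can be compared through uniform convergence over halfspaces. The relative VC bound [3] gives (5) with $m\log(1/\varepsilon)$ in place of $m$, and this logarithm is necessary for the class of all halfspaces [4]. In our setting, the relevant halfspaces lie in a set of probability $O(m\varepsilon)$. Localization by the capacity function [5], [6] therefore improves the term to $m\log(1+\min\{m,1/\varepsilon\})$, which still exceeds $m$ by an unbounded factor. Logarithm-free bounds were recently obtained for homogeneous halfspaces in the plane [7].

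Scenario bounds with discarded samples [8], [9] and the follow-up work [10] concern a single joint chance constraint. They do not cover $\hat{\mathcal X}_k$, where the discarded samples change with the weight.

Section II proves the upper bounds. Section III gives an example on which no method does better, and Section IV concludes.

## II. Quantile-based Guarantees

We work with arbitrary vectors $y\in\mathbb R^m$, so no assumption on $M_0,\dots,M_m$ or on the support of $\xi$ is needed. Define

$$H(y,\omega):=\{z\in\mathbb R^m\mid\omega^Tz>\omega^Ty\},\qquad V(y):=\sup_\omega\mathbb P^0[H(y,\omega)],$$

where $\omega$ always ranges over weight vectors. Thus $X\succeq0$ belongs to $\mathcal X_{1-\varepsilon}$ exactly when $V(y(X))\le\varepsilon$.

**Definition 1** (Violation Patterns)**.** *Fix points $z^1,\dots,z^N\in\mathbb R^m$ and an integer $\ell\ge0$. A vector $y$ is $\ell$-admissible if the set $A(y,\omega):=\{j\mid z^j\in H(y,\omega)\}$ has at most $\ell$ elements for every $\omega$. The family of all sets $A(y,\omega)$ with $\ell$-admissible $y$ is denoted by $\mathcal A_\ell$.*

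A matrix $X\succeq0$ belongs to $\hat{\mathcal X}_k$ exactly when $y(X)$ is $(S-k)$-admissible for the sample.

Our first goal is the bound $|\mathcal A_\ell|\le(2+\ell/m)^{Cm}$. All patterns lie in a common set of at most $m\ell$ indices, so Sauer's lemma gives $(2+\ell)^{Cm}$. The division by $m$ is what removes the logarithm. We repeatedly shrink a set that contains the pattern, in the spirit of container arguments [11], [12]. Each step uses only a small random subset of the coordinates, as in Maurey's method [13].

The first lemma describes what such a subset reveals about a positive sum. Its second part uses the fourth moment method [14]. Let $\theta:=1/256$ and $t\ge2$. For $u\in\mathbb R^m$ with $\sum_iu_i>0$, write $\bar u:=\max_iu_i$, and call $u$ *peaked* if

$$\sum\nolimits_i\min\{1,u_i^2/\bar u^2\}\le\theta t.$$

**Lemma 1.** *Suppose that $\sum_iu_i>0$. Let $R$ contain each $i\in[m]$ independently with probability $1/t$, and let $Y:=\sum_{i\in R}u_i$.*

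*(a) If $u$ is peaked, then with probability at least $1/2$ we have $Y\ge-\bar u/8$ and $|u_i|\le\bar u/8$ for all $i\in R$.*

*(b) Otherwise, $\mathbb P[Y>0]\ge c_0:=\theta/20$.*

*Proof.* In case (a), at most $64\theta t$ entries exceed $\bar u/8$ in absolute value, so $R$ contains one of them with probability at most $1/4$. Entries with $|u_i|>\bar u$ are negative. Omitting them from $Y$ leaves a variable with positive mean and variance at most $\theta\bar u^2$. By Chebyshev's inequality, this variable is below $-\bar u/8$ with probability at most $1/4$. This proves (a).

In case (b), continuity gives $b>\bar u$ with $\sum_i\min\{1,u_i^2/b^2\}=\theta t$. Rescale so that $b=1$. The entries in $Z:=\{i\mid|u_i|>1\}$ are negative, and $\zeta:=|Z|/t\le\theta$. Hence $Y':=\sum_{i\in R\setminus Z}u_i$ has mean greater than $\zeta$ and variance $v=(1-1/t)(\theta-\zeta)$.

If $\zeta\ge\theta/2$, Cantelli's inequality gives $\mathbb P[Y'>0]\ge\theta/5$. Otherwise $\theta/4\le v\le\theta$, and $W:=Y'-\mathbb EY'$ satisfies $\mathbb EW^4\le3v^2+v$. Hölder's inequality and $\mathbb E|W|=2\mathbb EW^+$ give

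$$v^3/\mathbb EW^4\le(\mathbb E|W|)^2\le4v\,\mathbb P[W>0].$$

Thus $\mathbb P[Y'>0]\ge\theta/17$ in both cases. The event $R\cap Z=\emptyset$ is independent of $Y'$ and has probability at least $1-\theta$, which proves (b). □

The next lemma is the standard uniqueness argument for optimal assignments. Given a nonnegative matrix $(g_{ab})$, call a map $f$ from its rows to its columns *dominant* if there are multipliers $x_b>0$ such that, for every $a$, the number $g_{af(a)}x_{f(a)}$ is positive and strictly larger than $g_{ab}x_b$ for all $b\ne f(a)$.

**Lemma 2.** *For a given matrix, a dominant map is determined by the sizes $|f^{-1}(b)|$.*

*Proof.* Suppose that distinct dominant maps $f,f'$ have the same sizes. Multiply the inequalities for $f$ over all rows. The multipliers cancel, leaving $\prod_ag_{af(a)}>\prod_ag_{af'(a)}$. Exchanging $f$ and $f'$ gives a contradiction. □

We will repeatedly use the quantity

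$$\binom{a+d}d\le\big(e(1+a/d)\big)^d.\tag{6}$$

It bounds the number of subsets of size at most $d$ in a set of size $a$. It also bounds the number of nonnegative integer vectors of length $a$ and sum at most $d$, or of length $d$ and sum at most $a$. Finally, by Sauer's lemma, it bounds the number of positivity patterns of $a$ linear forms in $d$ variables.

The following lemma is the main step. It captures a constant fraction of a pattern with a description of length roughly $m/t$.

**Lemma 3.** *Let $D\subset[N]$, $2\le t\le\sqrt m$, $L:=\ell+m$ and $\Phi:=t(|D|+L)/m$. There is a random set $T\subset D$ with $|T|\le Ct^2L$ such that, for every $B\subset D$ contained in a member of $\mathcal A_\ell$,*

$$\mathbb P\big[|T\cap B|\ge c|B|\big]\ge\Phi^{-Cm/t}.$$

*Proof.* We construct a suitable set using knowledge of $B$, and then show that the construction has few possible outcomes.

Let $\emptyset\ne B\subset A(y,\omega)$ with $y$ admissible. Increasing all entries of $y$ slightly preserves admissibility and the pattern, and leaves no point on the boundary of $H(y,\omega)$. We may then perturb $\omega$ so that it is positive and, for all $j,j'$, the positive numbers among $\omega_i(z_i^j-z_i^{j'})$, $i\in[m]$, are distinct.

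Put $u^j_i:=\omega_i(z^j_i-y_i)$. Admissibility implies

$$\Big|\Big\{j\ \Big|\ \sum\nolimits_{i\in I}u^j_i>0\Big\}\Big|\le\ell,\quad\forall I\subset[m].\tag{7}$$

*Step 1: Replacing $y$ by a data point.* If some $u^j$ with $j\in B$ is peaked, choose such an index $j_0$ with the smallest $\bar u^{j_0}$, and set $\tau:=\bar u^{j_0}/8$. Otherwise choose any $j_0\in B$ and set $\tau:=\max_i|u_i^{j_0}|$. In both cases $\tau>0$, and the set

$$J:=\{i\mid|u_i^{j_0}|>\tau\}$$

has at most $t$ elements. Define $g_{ji}:=(z^j_i-z_i^{j_0})^+$, so that $\omega_ig_{ji}=(u_i^j-u_i^{j_0})^+$.

*Step 2: Sampling coordinates.* Draw $R$ as in Lemma 1, and let $Y_j:=\sum_{i\in R}u_i^j$. Define

$$E:=\{j\in D\mid Y_j>0,\text{ or }Y_j+u^j_i>0\text{ for some }i\in J\setminus R\}.$$

By (7), $|E|\le(t+1)\ell$. For $j\in D':=D\setminus E$, let

$$\sigma_j:=\tau-Y_j+\max_{i\in R\setminus J}\omega_ig_{ji}>0,$$

where an empty maximum is zero. Set $G_i:=\{j\in D'\mid\omega_ig_{ji}>\sigma_j\}$ for $i\notin R\cup J$, and $G_i:=\emptyset$ for the other $i$.

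We claim that $\mathbb E\sum_i|G_i|\le t\ell$. For $i\notin J$, let $\mathcal F_{ji}$ be the family of sets $I\ni i$ such that $\sum_{i'\in I}u^j_{i'}>0$ and $i$ is the unique maximizer of $\omega_{i'}g_{ji'}$ over $I\setminus J$. If $j\in G_i$, then $Y_j+u_i^j>\tau+u_i^{j_0}\ge0$, and hence $R\cup\{i\}\in\mathcal F_{ji}$. Therefore

$$\mathbb P[j\in G_i]\le\mathbb P[i\notin R,\ R\cup\{i\}\in\mathcal F_{ji}]=(t-1)\,\mathbb P[R\in\mathcal F_{ji}].$$

For fixed $j$, the families $\mathcal F_{ji}$ are disjoint. Summing and using (7) gives $\mathbb E\sum_i|G_i|\le t\sum_j\mathbb P[Y_j>0]\le t\ell$.

Next, each $j\in B$ lies in $E\cup\bigcup_iG_i$ with probability at least $c_0$. If $u^j$ is not peaked, this is Lemma 1(b). Otherwise, suppose that the event of Lemma 1(a) holds and $j\notin E$. Choose $i$ with $u_i^j=\bar u^j$. Then $i\notin R$, and also $i\notin J$ because $Y_j+u_i^j>0$. The choice of $j_0$ gives $\tau\le\bar u^j/8$, so

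$$\sigma_j\le\frac{\bar u^j}8+\frac{\bar u^j}8+\frac{\bar u^j}4<\frac{7\bar u^j}8\le\omega_ig_{ji}.$$

Thus $j\in G_i$.

It follows that, with probability at least $c_0/2$, the set $E\cup\bigcup_iG_i$ contains at least $c_0|B|/2$ elements of $B$. Let $K:=5/c_0$. By Markov's inequality, we can fix an $R$ for which this holds together with

$$|R|\le Km/t,\qquad\sum\nolimits_i|G_i|\le Kt\ell.$$

Put $d:=\lceil(K+4)m/t\rceil$. Since $t\le m/t$, we have $|R|+2|J|+1\le d$.

*Step 3: Isolating the elements of $G_i$.* Let

$$p:=\lceil t^2L/m\rceil,\qquad a_i:=\lfloor|G_i|/p\rfloor,\qquad b_i:=2p(a_i+1).$$

Then $\sum_ia_i\le d$, $b_i\ge2|G_i|$ and $\sum_ib_i\le Ct^2L$.

Draw independent uniform variables $h_j\in[0,1)$ for $j\in D$. A *slot* is a pair $v=(i,a)$ with $a\in\{0,\dots,b_i-1\}$. Set $\tilde g_{vj}:=g_{ji}$ if $\lfloor b_ih_j\rfloor=a$, and $\tilde g_{vj}:=0$ otherwise. For a positive vector $s\in\mathbb R^{D'}$, say that $j$ *wins* $v$ if $\tilde g_{vj}/s_j$ is positive and is the unique maximum over $D'$. Let $W(s)$ be the set of indices that win some slot. Each slot has at most one winner, so $|W(s)|\le Ct^2L$.

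With probability at least $1/2$, a given $j\in G_i$ shares its value of $\lfloor b_ih_j\rfloor$ with no other element of $G_i$. It then wins the corresponding slot under $\sigma$, by the definition of $G_i$. Consequently, with probability at least $1/3$ over $h$,

$$|B\cap(E\cup W(\sigma))|\ge c_0|B|/8.\tag{8}$$

*Step 4: Compressing $\sigma$.* We use a minimum-norm compression, similar to the one for multiclass linear predictors in [15]. Whenever the maximum in $\sigma_j$ is positive, let $\kappa(j)\in R\setminus J$ be its unique maximizer. Then $\sigma$ belongs to the linear space $\Sigma\subset\mathbb R^{D'}$ of vectors

$$s_j=x_0-\sum\nolimits_{i\in R}x_iz_i^j+x_{\kappa(j)}g_{j\kappa(j)},\qquad x\in\mathbb R^{\{0\}\cup R},$$

where the last term is omitted if $\kappa(j)$ is undefined. This space has dimension at most $d$.

For each $j\in W(\sigma)$, choose a slot $v(j)$ that it wins. For $\Gamma\subset W(\sigma)$, let $Q(\Gamma)$ be the polyhedron of all $s\in\Sigma$ such that $s\ge1$ entrywise and

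$$\tilde g_{v(j)j}\,s_{j'}-\tilde g_{v(j)j'}\,s_j\ge1,\quad\forall j\in\Gamma,\ j'\in D'\setminus\{j\}.$$

A large multiple of $\sigma$ lies in $Q(W(\sigma))$. Let $s^*$ be the point of minimum Euclidean norm in this polyhedron. Then $W(s^*)\supset W(\sigma)$.

By the optimality conditions and Carathéodory's theorem for cones, $s^*$ is a nonnegative combination of at most $d$ active constraint normals in $\Sigma$. Hence $s^*$ is also the minimum-norm point of $Q(\Gamma)$ for some $\Gamma$ with $|\Gamma|\le d$. Define

$$T^*:=E\cup W(s^*).$$

*Step 5: Counting the outcomes.* The map $v(j)\mapsto j$ from $v(\Gamma)$ to $\Gamma$ is a dominant bijection for the matrix $\tilde g$, with multipliers $1/\sigma_j$. By Lemma 2, it is determined by the two sets $v(\Gamma)$ and $\Gamma$. Therefore, for fixed $h$, the set $T^*$ is determined by the record

$$\big(j_0,\ R,\ J,\ E,\ \kappa,\ (a_i)_{i\in[m]},\ \Gamma,\ v(\Gamma)\big).$$

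We have $2\le t\le\Phi$, $m/d\le\Phi$ and $(|D|+L)/d\le\Phi$. By (6), each entry has at most $\Phi^{Cd}$ possible values once the preceding entries are known:

- The sets $\{j_0\},R,J,\Gamma$ have at most $d$ elements and lie in $D$ or $[m]$. The set $v(\Gamma)$ consists of at most $d$ out of at most $Ct^2L$ slots.
- The set $E$ is determined by the positivity pattern of at most $(t+1)|D|$ linear forms. Their variables are $(\omega_i)_{i\in R}$, $\sum_{i\in R}\omega_iy_i$ and $(\omega_i,\omega_iy_i)_{i\in J\setminus R}$, at most $d$ in total.
- The map $\kappa$ is dominant for $g$, and its domain is determined by $j_0,R,J,E$. By Lemma 2, it is determined by at most $d$ nonnegative integers with sum at most $|D|$.
- The vector $(a_i)$ has length $m$ and sum at most $d$.

Thus, as $B$ varies and $h$ stays fixed, the sets $T^*$ form a family with at most $\Phi^{Cm/t}$ members, each of size at most $Ct^2L$. Add the empty set to this family. Draw $h$, and let $T$ be a uniformly random member. The law of $T$ does not depend on $B$, and (8) proves the lemma. □

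Iterating Lemma 3 gives the counting bound.

**Lemma 4.** *For all points $z^1,\dots,z^N$ and all $\ell\ge0$, we have $|\mathcal A_\ell|\le(2+\ell/m)^{Cm}$.*

*Proof.* It suffices to give a random procedure that outputs each $A\in\mathcal A_\ell$ with probability at least $(2+\ell/m)^{-Cm}$. Let $L:=\ell+m$ and $s_0:=C_1L/m$, where $C_1\ge16$ is a large absolute constant.

For each coordinate, take the $\min\{\ell,N\}$ indices with the largest values, and let $D_0$ be the union. If $j\in A(y,\omega)$, then $z_i^j>y_i$ for some $i$. For admissible $y$, at most $\ell$ indices satisfy this inequality. Hence $A\subset D_0$, and $|D_0|\le mL$.

Suppose that the current set $D$ contains $A$ and satisfies $|D|\le sL$, where $s_0\le s\le m$. Apply Lemma 3 with $t=s^{1/4}$, so that $\Phi\le s^3$. Draw $q=\lceil C\log s\rceil$ independent copies of $T$, and apply the lemma to each copy with $B$ equal to the part of $A$ not yet covered. Since $\ell t/m\le s^2$, with probability at least $s^{-Cqm/t}$ at most $(1-c)^q\ell\le m/t$ elements remain uncovered.

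Now add a uniformly random subset of $D$ of size at most $m/t$. By (6), it equals the uncovered set with probability at least $s^{-Cm/t}$. The union of all the sets drawn therefore contains $A$ with probability at least

$$\exp(-Cms^{-1/4}\log^2s).$$

Its size is at most $Cq\sqrt s\,L+m\le sL/2$ when $C_1$ is large.

Start from $D_0$ and perform this step for $s=m,m/2,\dots$ as long as $s\ge s_0$. The sum of $s^{-1/4}\log^2s$ along this sequence is bounded by an absolute constant. The final set $D$ thus has at most $C_1L^2/m$ elements and contains $A$ with probability at least $e^{-Cm}$.

Finally, output a uniformly random subset of $D$ among those cut off by open halfspaces. By (6) with $d=m+1$, there are at most $(2+\ell/m)^{Cm}$ of them. □

We now return to the random sample. For $\varepsilon\in(0,1]$, define

$$\mathcal H_\varepsilon:=\{H(y,\omega)\mid V(y)\le\varepsilon\}\cup\{\emptyset\},$$

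$$\hat N(H):=|\{j\in[S]\mid\xi^j\in H\}|,\qquad\Lambda:=\sup_{H\in\mathcal H_\varepsilon}\hat N(H).$$

Every $y$ with $V(y)\le\varepsilon$ is $\Lambda$-admissible, so the traces of $\mathcal H_\varepsilon$ on the sample belong to $\mathcal A_\Lambda$. The suprema below are measurable. Indeed, each halfspace in $\mathcal H_\varepsilon$ is a pointwise limit of members with rational parameters, obtained by approaching $y$ from above and $\omega$ at a faster rate.

We use the following standard inequalities [16]. For $U\subset\mathbb R^S$ and independent random signs $\chi_j$, let $\mathcal R(U):=\mathbb E\sup_{u\in U}|\sum_j\chi_ju_j|$. Suppose that $U$ is finite, contains $0$, and lies in the Euclidean ball of radius $\varrho$ about $0$. If $\mathcal N(U,x)$ denotes its covering number at radius $x$, then

$$\mathcal R(U)\le\varrho\sqrt{2\log(2|U|)},\qquad\mathcal R(U)\le C\int_0^\varrho\sqrt{\log(2\mathcal N(U,x))}\,dx.\tag{9}$$

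For a class of functions with $|f|\le1$ and variance at most $\sigma^2$, let $Z:=\sup_f|\sum_j(f(\xi^j)-\mathbb Ef)|$. Symmetrization bounds $\mathbb EZ$ by twice the expectation of $\mathcal R$ for the set of vectors $(f(\xi^j))_j$. Talagrand's inequality states that

$$\mathbb P\big[Z>2\mathbb EZ+C(\sigma\sqrt{Sx}+x)\big]\le e^{-x},\quad\forall x\ge0.\tag{10}$$

The next lemma turns the counting bound into a packing bound by Dudley's sampling argument [17]. A related passage from shallow ranges to packings appears in [18].

**Lemma 5.** *The following statements hold for every distribution $\mathbb P^0$.*

*(a) $\mathbb E\Lambda\le2\varepsilon S+Cm$.*

*(b) For $\rho\in(0,1]$, a subfamily of $\mathcal H_\varepsilon$ whose distinct members satisfy $\mathbb P^0[H\triangle H']\ge\rho\varepsilon$ has at most $(2/\rho)^{Cm}$ members.*

*Proof.* Symmetrization, (9) and Lemma 4 give

$$\mathbb E\Lambda\le\varepsilon S+C\,\mathbb E\sqrt{m\Lambda\log(2+\Lambda/m)}\le\varepsilon S+\tfrac12\mathbb E\Lambda+Cm,$$

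which proves (a).

For (b), take $F$ separated sets and draw $S'=\lceil(2\log F+1)/(\rho\varepsilon)\rceil$ samples. Two of the sets have the same trace with probability at most $F^2e^{-\rho\varepsilon S'}/2<1/2$. By (a), $\Lambda\le4\varepsilon S'+Cm$ with probability at least $1/2$. Some sample therefore has distinct traces and satisfies this bound. By Lemma 4, $x:=(\log F)/m$ satisfies $x\le C\log(C(1+x)/\rho)$. Hence $x\le C\log(2/\rho)$. □

**Lemma 6.** *Suppose that $\mu:=\varepsilon S\ge m$, $\rho\in(0,2]$ and $x\ge0$. With probability at least $1-e^{-x}$, all $H,H'\in\mathcal H_\varepsilon$ with $\mathbb P^0[H\triangle H']<\rho\varepsilon$ satisfy*

$$\big|\hat N(H)-\hat N(H')-S(\mathbb P^0[H]-\mathbb P^0[H'])\big|\le C\Big[\sqrt{m\mu}\big(\rho+\sqrt{m/\mu}\big)^{1/4}+\sqrt{\rho\mu x}+x\Big].$$

*Proof.* When $\Lambda\ge1$, apply Lemma 5(b) to the empirical distribution at level $\Lambda/S$. It shows that the indicator vectors of $\mathcal A_\Lambda$ have logarithmic covering number at most $Cm\log(2+\Lambda/a^2)$ at every radius $a>0$. This is trivial when $\Lambda=0$. With a larger $C$, the same bound holds for any set $U$ of differences, or of entrywise absolute differences, of these vectors. If $U$ contains $0$ and has largest norm $\varrho$, then $\varrho^2\le2\Lambda$, and (9) gives

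$$\mathcal R(U)\le C\sqrt m\int_0^\varrho(\Lambda/a^2)^{1/4}da\le C\sqrt m\,(\Lambda\varrho^2)^{1/4}.\tag{11}$$

Let $\varrho^2:=\sup\hat N(H\triangle H')$ over the pairs in the statement. Symmetrization, (11) and Lemma 5(a) yield $\mathbb E\varrho^2\le\rho\mu+C\sqrt{m\mu}$.

Let $Z$ be the supremum that we want to bound. A second symmetrization, (11) and Hölder's inequality give

$$\mathbb EZ\le C\sqrt m\,(\mathbb E\Lambda\cdot\mathbb E\varrho^2)^{1/4}\le C\sqrt{m\mu}\big(\rho+\sqrt{m/\mu}\big)^{1/4}.$$

Now apply (10) with $\sigma^2=\rho\varepsilon$. □

We can now prove the main theorem. The proof uses Devroye's device of a large auxiliary sample [19]. The prefactor has the form familiar from Talagrand's bound for additive deviations [20].

**Theorem 7.** *There is an absolute constant $C$ such that the following statements hold for all $\mathbb P^0$, $m$, $S$ and $k\in[S]$.*

*(i) Let $\alpha\in[1/2,1)$ satisfy $\alpha\le k/S$, and define $r$ by (2). With probability at least*

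$$1-(2+rS/m)^{Cm}e^{-rS},$$

*every $X\in\hat{\mathcal X}_k$ and every weight vector $\omega$ satisfy*

$$\mathbb P^0\Big[\sum\nolimits_{i\in[m]}\omega_i(\langle M_i,X\rangle-\xi_i)\ge0\Big]\ge\alpha.$$

*(ii) Let $\varepsilon,\delta\in(0,1)$ and $m_\delta:=m+\log(1/\delta)$. If*

$$S-k\ge\varepsilon S+C\big(\sqrt{\varepsilon Sm_\delta}+m_\delta\big),$$

*then $\mathcal X_{1-\varepsilon}\subset\hat{\mathcal X}_k$ with probability at least $1-\delta$.*

*Proof.* For (i), put $\varepsilon:=1-\alpha$, $\mu:=\varepsilon S$, $\ell:=S-k\le\mu$ and $w:=2+rS/m$. Let $\mathcal B$ be the event that some $\ell$-admissible $y$ has $V(y)>\varepsilon$. It suffices to show that $\mathbb P[\mathcal B]\le w^{Cm}e^{-rS}$.

We first reduce to a continuous case. Replace $\xi$ by $\xi-\zeta U\mathbf 1$, where $\zeta>0$ and $U$ is an independent uniform variable on $[0,1]$. The probability of $H(y,\omega)$ becomes

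$$\mathbb E\min\{1,(\omega^T(\xi-y))^+/\zeta\}.$$

This is continuous in $(y,\omega)$ and increases to the original probability as $\zeta\downarrow0$. The perturbation also preserves admissibility. Thus $\mathcal B$ implies the perturbed event for all small $\zeta$, and by Fatou's lemma it suffices to treat the perturbed distributions.

For such a distribution, we can increase $y$ along $\mathbf 1$ until $V(y)=\varepsilon$, and the supremum defining $V$ is attained. On $\mathcal B$, there are therefore $y$ and $H=H(y,\omega)$ such that

$$y\text{ is }\ell\text{-admissible},\qquad V(y)=\mathbb P^0[H]=\varepsilon.\tag{12}$$

We will also use the Chernoff function $\psi(\lambda):=e^{\lambda\ell}(1-\varepsilon+\varepsilon e^{-\lambda})^S$, whose infimum over $\lambda\ge0$ is $e^{-rS}$.

*Case 1: $\mu\le w^8m$.* Let $K:=2+\lfloor\mu/m\rfloor$, and draw $(K-1)S$ additional samples. Fix an original sample in $\mathcal B$, and fix $y,H$ as in (12).

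A binomial variable is at least the floor of its mean with probability at least $1/2$ [21]. Hence, with probability at least $1/2$, the set $H$ contains at least $(K-1)\mu-1$ additional samples. By Lemma 5(a), with probability at least $3/4$, no member of $\mathcal H_\varepsilon$ contains more than $8K\mu+Cm$ of them. Set

$$\ell':=\lfloor\ell+8K\mu+Cm\rfloor\le Cw^{16}m,\qquad\varepsilon':=\varepsilon-\frac{\mu+1}{KS}.$$

With probability at least $\mathbb P[\mathcal B]/4$, the family $\mathcal A_{\ell'}$ of the pooled sample therefore contains a set $A$ with $|A|\ge\varepsilon'KS$ and $|A\cap[S]|\le\ell$.

By exchangeability, we may fix the pooled points and regard the original sample as a uniformly random subset of $S$ indices. Exponential moments under sampling without replacement are at most those under sampling with replacement [22, Theorem 4]. Thus a fixed set $A$ with $|A|\ge\varepsilon'KS$ contains at most $\ell$ original indices with probability at most

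$$\inf_{\lambda\ge0}e^{\lambda\ell}(1-\varepsilon'+\varepsilon'e^{-\lambda})^S\le e^{2S(\varepsilon-\varepsilon')}\inf_{\lambda\ge0}\psi(\lambda)\le e^{2m-rS}.$$

Here we used $\varepsilon\le1/2$ and $(\mu+1)/K\le m$. Lemma 4 and a union bound give

$$\mathbb P[\mathcal B]\le4(2+\ell'/m)^{Cm}e^{2m-rS}\le w^{Cm}e^{-rS}.$$

*Case 2: $\mu>w^8m$.* Let $\rho:=w^{-4}$. Among the members of $\mathcal H_\varepsilon$ of probability exactly $\varepsilon$, choose a maximal $\rho\varepsilon$-separated family. By Lemma 5(b), it has at most $w^{Cm}$ members.

Apply Lemma 6 with $x=rS\le wm$. Its bound is at most $\Delta:=C\sqrt{m\mu}/w$. Outside an event of probability $e^{-rS}$, condition (12) therefore forces $\hat N(H')\le\ell+\Delta$ for some $H'$ in the separated family. By Chernoff's bound,

$$\mathbb P[\mathcal B]\le e^{-rS}+w^{Cm}e^{\lambda\Delta}\psi(\lambda),\quad\forall\lambda\ge0.$$

Let $q:=\ell/S$. The standard inequality

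$$r\ge(\varepsilon-q)^2/(2\varepsilon)\tag{13}$$

gives $(\varepsilon-q)/\varepsilon\le\sqrt{2wm/\mu}\le1/8$. Hence the minimizer of $\psi$ satisfies

$$\lambda=\log\Big(1+\frac{\varepsilon-q}{q(1-\varepsilon)}\Big)\le4\sqrt{2wm/\mu}.$$

For this choice, $\lambda\Delta\le Cm$ and $\psi(\lambda)=e^{-rS}$. This proves (i).

For (ii), the hypothesis implies $m\le S$. Apply Lemma 6 at level $\max\{\varepsilon,m/S\}$, with $\rho=2$, $H'=\emptyset$ and $x=\log(1/\delta)$. With probability at least $1-\delta$,

$$\hat N(H)\le\varepsilon S+C\big(\sqrt{\varepsilon Sm_\delta}+m_\delta\big)\le S-k,\quad\forall H\in\mathcal H_\varepsilon.$$

On this event, every $y$ with $V(y)\le\varepsilon$ is $(S-k)$-admissible. □

Averaging part (i) over the sample recovers (3) for $\alpha\ge1/2$, with $Cm\log(2+rS/m)$ in place of $o(S)$. Moreover, the weight may now be chosen after the data and the solution have been seen.

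The exponent $r$ cannot be increased. If $m=n=1$, $M_1=1$ and $\xi$ is uniform on $[0,1]$, the failure probability in (i) equals $\mathbb P[\mathrm{Bin}(S,1-\alpha)\le S-k]$, which is at least $e^{-rS}/(S+1)$.

To compare costs, let $v(\beta)$ and $\hat v_k$ be the infima of $\langle M_0,X\rangle$ over $\mathcal X_\beta$ and $\hat{\mathcal X}_k$, respectively.

**Corollary 8.** *Let $0<\eta\le\varepsilon\le1/4$, $\delta\in(0,1)$ and $k:=S-\lfloor(\varepsilon+\eta/2)S\rfloor$. If (5) holds with a sufficiently large absolute constant, then with probability at least $1-\delta$,*

$$\mathcal X_{1-\varepsilon}\subset\hat{\mathcal X}_k\subset\mathcal X_{1-\varepsilon-\eta},\qquad v(1-\varepsilon-\eta)\le\hat v_k\le v(1-\varepsilon).$$

*Proof.* For $\alpha=1-\varepsilon-\eta$, inequality (13) at level $\varepsilon+\eta$ gives $r\ge\eta^2/(16\varepsilon)$. The failure probability in Theorem 7(i) is at most $e^{Cm-rS/2}$, which is at most $\delta/2$ under (5). Also, $S-k-\varepsilon S\ge\eta S/2-1$, so (5) implies the hypothesis of Theorem 7(ii) with $\delta/2$ in place of $\delta$. □

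Both inclusions survive intersection with the set of matrices $xx^T$. They therefore apply to the nonconvex problem (1) whether or not its relaxation is tight.

## III. Worst-case Example

We now show that the sample size (5) is necessary, even for a method that returns only one solution. Take

$$n=m,\qquad M_0=I,\qquad M_i=e_ie_i^T,\qquad\Xi=\{0,e_1,\dots,e_m\},$$

where $e_i$ is the $i$-th unit vector. For each $\xi\in\Xi$, the relaxation is tight and strictly feasible, and its dual feasible set is $[0,1]^m$. The example thus lies within the setting of [1].

**Theorem 9.** *Let $0<\varepsilon\le1/4$, $0<\eta\le\varepsilon/32$ and $0<\delta\le1/8$. Suppose that a possibly randomized method maps $S$ samples to a matrix $X\succeq0$, and that for every $\mathbb P^0$ on $\Xi$,*

$$\mathbb P\big[X\in\mathcal X_{1-\varepsilon-\eta},\ \langle M_0,X\rangle\le v(1-\varepsilon)\big]\ge1-\delta.$$

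*Then $S\ge c\,\varepsilon(m+\log(1/\delta))/\eta^2$.*

*Proof.* The vector $y=y(X)$ ranges over $\mathbb R^m_+$, and the cost is $\sum_iy_i$. Write $p_i:=\mathbb P^0[\xi=e_i]$, and let $p(I)$ and $y(I)$ denote sums over $I\subset[m]$. We first show that

$$V(y)=\max\{p(I)\mid y(I)<1\}.\tag{14}$$

If $I\neq\emptyset$ and $y(I)<1$, the uniform weight on $I$ is violated by every $e_i$ with $i\in I$. Conversely, the origin is never in $H(y,\omega)$. If $I:=\{i\mid\omega_i>\omega^Ty\}$ is nonempty, then

$$\min_{i\in I}\omega_i>\omega^Ty\ge y(I)\min_{i\in I}\omega_i,$$

so $y(I)<1$. This proves (14).

We first obtain the confidence term. Consider the two distributions on $\{0,e_1\}$ with $p_1=\varepsilon$ and $p_1=\varepsilon+2\eta$. Success requires $X=0$ under the first and $X\ne0$ under the second. The relative entropy of the second from the first is at most $6\eta^2/\varepsilon$.

The two error probabilities of any test sum to at least $e^{-D}/2$, where $D$ is the relative entropy between the laws of the data [23, Ch. 2]. Hence $4\delta\ge\exp(-6S\eta^2/\varepsilon)$, which gives $S\ge c\varepsilon\log(1/\delta)/\eta^2$. This proves the theorem when $m<32$.

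For $m\ge32$, let $h:=\lfloor m/2\rfloor$ and $\gamma:=16\eta/\varepsilon\le1/2$. For $s\in\{-1,1\}^h$, define

$$p_{2a-1}:=\frac{\varepsilon(1+\gamma s_a)}h,\qquad p_{2a}:=\frac{\varepsilon(1-\gamma s_a)}h,\quad\forall a\in[h],$$

and put the remaining mass at the origin. Let $\varepsilon^+$ be the smallest value of $p(I)$ that exceeds $\varepsilon$. By (14), $V(p/\varepsilon^+)\le\varepsilon$. Thus $v(1-\varepsilon)\le2\varepsilon/\varepsilon^+<2$.

Suppose that the method succeeds. Put $g_a:=s_a(y_{2a-1}-y_{2a})$, and let $b$ be the number of indices with $g_a\le0$. Let $F$ consist of the $\lceil(h-b)/2\rceil$ indices with the largest $g_a$. Then $\sum_{a\in F}g_a\ge\sum_{a\notin F}g_a$.

Form $I$ by taking the less probable coordinate of each pair in $F$ and the more probable coordinate of every other pair. The last inequality gives $y(I)\le\frac12\sum_iy_i<1$. By (14),

$$\varepsilon+\eta\ge p(I)=\varepsilon+\frac{\varepsilon\gamma(h-2|F|)}h\ge\varepsilon+\frac{16\eta(b-1)}h.$$

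Hence $b\le1+h/16\le h/8$. For every $s$, estimating $s_a$ by the sign of $y_{2a-1}-y_{2a}$ therefore makes at most $h/8+\delta h\le h/4$ errors in expectation.

Two distributions whose sign vectors differ in one entry have relative entropy

$$\frac{2\varepsilon\gamma}h\log\frac{1+\gamma}{1-\gamma}\le\frac{8\varepsilon\gamma^2}h.$$

Assouad's lemma and Pinsker's inequality [23, Ch. 2] show that, for some $s$, the expected number of errors is at least

$$\frac h2\Big(1-\sqrt{4S\varepsilon\gamma^2/h}\Big).$$

Consequently, $S\ge h/(16\varepsilon\gamma^2)=\varepsilon h/(4096\eta^2)$. Combining the two lower bounds completes the proof. □

Letting $\eta\downarrow0$ shows that no method achieves exact feasibility and exact optimality with high confidence for all distributions at a fixed sample size. In this sense, the conjecture of [1] requires a slack, and Corollary 8 attains the smallest possible order of that slack.

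## IV. Conclusion

We proved a finite-sample guarantee for the quantile-based formulation that holds for all weights and all feasible solutions at once, while keeping the exponent of the fixed-weight result. In the range of Theorem 9, the formulation has the minimax optimal sample complexity $\Theta(\varepsilon\eta^{-2}(m+\log(1/\delta)))$. The gain over VC theory comes from the fact that one solution must be feasible for every nonnegative weight, which severely restricts its violation patterns. The absolute constants in our proofs are large, and reducing them to a practical size remains open.
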